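# The price of derandomizing archetype pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Archetype pursuit finds the extreme points of a data cloud in $\mathbf R^p$ by optimizing random linear functions. If every extreme point has a normal cone of solid angle at least $1/k$, then $O(k\log k)$ functions suffice. We determine what it costs to give up the randomness, for algorithms that see the data only through linear optimization.

With $r$ adaptive rounds, a deterministic algorithm needs $pk^{1+1/(2^r-1)}$ functions per round, up to factors polylogarithmic in $k$, provided $r\le\log_2\log_2k-3$ and $p\ge Cr\log^2k$. This many also suffice if computation is unrestricted. In particular, a fixed matrix of directions needs about $pk^2$ columns. For one round, we find the answer in every dimension $p\ge6$, up to a factor polynomial in $p$ and $\log k$, and show that a Gaussian matrix attains it.

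## 1 Introduction

Separable archetypal analysis and separable non-negative matrix factorization (NMF) both ask for the extreme points of a polytope $P\subset\mathbf R^p$, the convex hull of the rows of a (normalized) data matrix $X$. The proto-algorithm of Damle and Sun [5] draws a $p\times m$ Gaussian matrix $G$ and keeps the rows that maximize or minimize a column of $XG$.

Its performance depends on the normal cones
$$N_P(h)=\{x: x^T(y-h)\le0\text{ for all }y\in P\}$$
through their solid angles. The solid angle $\omega(K)$ of a cone $K$ is its standard Gaussian measure. Let $\mathcal P(p,k)$ be the class of polytopes in $\mathbf R^p$ with $\omega(N_P(h))\ge1/k$ at every extreme point $h$. Such a polytope has at most $k$ extreme points. By the recovery theorem of [5], any $m>\frac k2\log(k/\delta)$ finds all of them with probability at least $1-\delta$.

This guarantee concerns a cloud fixed before $G$ is drawn. One might hope to improve it by designing a single matrix that works for the whole class. Failing that, one might use a few more passes over the data and choose the directions adaptively. We quantify how far either idea can go.

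### 1.1 Deterministic pursuit in rounds

A *query* is a nonzero vector $g$. Its answer is an extreme point of $P$ that maximizes $g^Ty$, with ties broken lexicographically. An $r$-round algorithm submits $r$ batches of queries, each depending on the earlier answers, and must then output all the extreme points. One pass over the data answers one batch. The proto-algorithm uses one round of $2m$ queries.

Let $D_r(p,k)$ be the smallest batch size with which a deterministic $r$-round algorithm succeeds on all of $\mathcal P(p,k)$. Throughout, $k\ge2$, and $c,C$ are positive absolute constants.

Theorems 2.5 and 2.7 show that, for $r\le\log_2\log_2k-3$ and $p\ge Cr\log^2k$,
$$
\frac{c\,p\,k^{1+1/(2^r-1)}}{r\log k}\ \le\ D_r(p,k)\ \le\ C\,p\,k^{1+1/(2^r-1)}\log k .
$$
Thus one, two and three rounds cost about $pk^2$, $pk^{4/3}$ and $pk^{8/7}$ queries. The hard polytopes have at least $k/12$ extreme points, so their condition number in the sense of [5] is within a constant factor of the best possible. Theorem 2.11 treats one round for all $p\ge6$ and all $k$.

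### 1.2 Related work on choosing directions

1. Optimizing random linear functions goes back to Boardman's pixel purity index [2]. Graham and Oberman [8] and Han et al. [9] give further guarantees for a fixed cloud. Theiler et al. [16] use structured directions to speed up the computation.
2. Dobkin, Edelsbrunner and Yap [6] reconstruct polytopes from sequential probes, with no assumption on solid angles. Gillis and Vavasis [7] recover a simplex deterministically, one vertex at a time, by maximizing nonlinear functions.
3. One-round pursuit is a piercing problem for cones. The $\varepsilon$-net theorem [1, 11] gives $D_1(p,k)=O(pk^2\log k)$. Work on spherical dispersion [12, 15] treats simple test sets, such as intersections of two hemispheres.
4. The closest lower bound we know is Matoušek's [13]: weak $1/50$-nets for convex sets in $\mathbf R^p$ may need $ce^{\sqrt{p/2}}$ points. That statement restricts neither the number of facets nor the other normal cones of a polytope, and we must control both. For upper bounds, the usual reduction from convex sets to ellipsoids loses a factor $p^p$; see [10].
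5. The exponent $1+1/(2^r-1)$ is familiar from finding a maximum by parallel comparisons. Our schedule of rounds follows Valiant's recurrence [17].

We know of no earlier lower bound for $D_r(p,k)$ that is superlinear in $k$.

## 2 Archetype pursuit without randomness

### 2.1 An adversary

The adversary keeps one extreme point at the origin. In each round, it adds points that shrink the normal cone at the origin until that cone contains no query. The difficulty is to use few points and to leave every point a large normal cone.

#### 2.1.1 Cones that avoid given directions

An *$\ell$-cone* is a set defined by at least one and at most $\ell$ strict homogeneous linear inequalities. We say that $(d,\ell,w)$ *evades* $m$ if every set of at most $m$ vectors in $\mathbf R^d$ is disjoint from some $\ell$-cone of solid angle greater than $w$.

In high dimension, one inequality can exclude many vectors at little cost.

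**Lemma 2.1.** *If $L\ge\log(100\ell)$ and $d\ge256L^2$, then $(d,\ell,1/4)$ evades $\ell\lfloor d/(64L)\rfloor$.*

*Proof.* Split the vectors into $\ell$ groups of size at most $q=\lfloor d/(64L)\rfloor$. Let $\Pi_j$ be the orthogonal projection onto the span of group $j$. For any $e$, the cone
$$K_e=\{x: e^T(I-\Pi_j)x>0,\ j=1,\dots,\ell\}$$
contains none of the vectors. For independent standard Gaussian vectors $e$ and $x$,
$$\mathbf E\,\omega(K_e)\ge\mathbf P(e^Tx>\sqrt d/4)-\sum_j\mathbf P(e^T\Pi_jx\ge\sqrt d/4).$$
The first term is at least $\mathbf P(\|e\|\ge\sqrt d/2)\,\mathbf P(x_1>1/2)$. This exceeds $0.3$ by Chebyshev's inequality, since $d>5000$.

For $0\le\lambda\le1/2$,
$$\mathbf E\exp(\lambda e^T\Pi_jx)\le(1-\lambda^2)^{-q/2}\le\exp(q\lambda^2).$$
Taking $\lambda=8L/\sqrt d$ bounds each term of the sum by $\exp(L-2L)\le1/(100\ell)$. Hence $\omega(K_e)>1/4$ for some $e$. ∎

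Two more inequalities trade solid angle for more excluded vectors.

**Lemma 2.2.** *If $(d,\ell,w)$ evades $m$ and $0<\beta\le1/2$, then $(d+2,\ell+2,\beta w)$ evades $m/\beta$.*

*Proof.* Consider at most $m/\beta$ vectors in $\mathbf R^2\times\mathbf R^d$. By averaging over rotations, some open sector $W\subset\mathbf R^2$ of angle $2\pi\beta$ contains the first components of at most $m$ of them. Choose an $\ell$-cone $K$ with $\omega(K)>w$ that avoids the second components of these vectors. Then $W\times K$ is the required cone. ∎

Next we turn inequalities into points with large normal cones. The lemma is in the spirit of Aleksandrov's problem of prescribing vertex curvatures along given rays.

**Lemma 2.3.** *Let $d\ge2$, and let $K\subset\mathbf R^d$ be an $\ell$-cone with $\omega(K)>w$. There is a set $V$ of exactly $\ell$ nonzero points such that:*

1. *the cone $K_V=\{x:v^Tx<0\text{ for all }v\in V\}$ lies in $K$, and $\omega(K_V)>w$;*
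2. *each $v\in V$ is the unique maximizer over $V\cup\{0\}$ of a standard Gaussian linear function with probability greater than $1/(3\ell)$.*

*Proof.* Write $K=\{x:u_j^Tx<0\text{ for all }j\}$ with distinct unit vectors $u_j$. By adding unit vectors very close to $u_1$, we may assume there are exactly $\ell$ of them while keeping the solid angle above $w$.

For $\lambda$ in the standard simplex and $x\sim\mathcal N(0,I)$, let
$$f_j(\lambda)=\mathbf P\big(\lambda_ju_j^Tx>0\text{ and }\lambda_ju_j^Tx>\lambda_iu_i^Tx\text{ for all }i\ne j\big).$$
By Fatou's lemma, the sets $O_j=\{f_j>1/(3\ell)\}$ are relatively open. If $\lambda$ has support $J$, then
$$\sum_{j\in J}f_j(\lambda)=\mathbf P\big(\max_{j\in J}u_j^Tx>0\big)\ge\tfrac12,$$
so $\lambda\in O_j$ for some $j\in J$.

The Knaster–Kuratowski–Mazurkiewicz lemma, in its form for open sets, says that sets with this covering property have a common point $\lambda$. All its coordinates are positive, because $f_j(\lambda)=0$ when $\lambda_j=0$. Take $V=\{\lambda_ju_j\}$. ∎

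#### 2.1.2 The lower bound

**Lemma 2.4.** *Let $d\ge2$ and $p\ge rd+1$. Suppose $(d,\ell_i,w_i)$ evades $m$ for $i=1,\dots,r$, and*
$$w_1\cdots w_{i-1}\ge\frac{12\ell_i}{k}\quad(1\le i\le r),\qquad w_1\cdots w_r\ge\frac2k.$$
*Then $D_r(p,k)>m$.*

*Proof.* Fix a deterministic algorithm with batch size at most $m$. Choose $r$ disjoint blocks of $d$ coordinates, none containing the last coordinate. We build point sets $X_0=\{0\}\subset X_1\subset\dots\subset X_r$ and answer round $i$ from $\operatorname{conv}(X_i)$.

*The construction.* Let $G_i$ be the $i$th batch. Take an $\ell_i$-cone in block $i$, of solid angle greater than $w_i$, that avoids the projections of $G_i$. Let $V_i$ be the set given by Lemma 2.3. Then $\max_{v\in V_i}g^Tv\ge0$ for all $g\in G_i$. Put
$$X_i=X_{i-1}\cup\{\eta(v\pm\varepsilon z):v\in V_i\},$$
where $\eta,\varepsilon>0$ and $z$ is orthogonal to no member of $G_i$.

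Every $g\in G_i$ has a strictly positive maximum on $X_i$. For small $\eta$, the new points fall short of the positive maxima of all earlier queries. The earlier answers therefore remain valid, and the origin maximizes no query.

*The solid angles.* Let $\eta,\varepsilon\to0$, and let $z$ tend to the last coordinate vector. For almost every $x$, the maximizer of $x^Ty$ over $X_i$ is eventually given by the following rule.

- If the maximizer over $X_{i-1}$ is not $0$, it is unchanged.
- If it is $0$ and block $i$ of $x$ lies in $K_{V_i}$, it remains $0$.
- Otherwise it is $\eta(v+\operatorname{sign}(x_p)\varepsilon z)$, where $v$ is the maximizer over $V_i$.

Fix $\eta,\varepsilon,z$ so that the rule fails with probability less than $1/(rk)$ for standard Gaussian $x$. This choice does not depend on later rounds.

The blocks of $x$ and the coordinate $x_p$ are independent. Applied through all $r$ rounds, the rule therefore selects each point added in round $i$ with probability greater than $w_1\cdots w_{i-1}/(6\ell_i)\ge2/k$. It selects the origin with probability greater than $w_1\cdots w_r\ge2/k$. The total failure probability is less than $1/k$. So every point of $X_r$ is an extreme point with solid angle greater than $1/k$.

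*The conclusion.* All these inequalities are strict. Moving the point at the origin slightly gives a second polytope in $\mathcal P(p,k)$ with the same answers. The algorithm fails on one of the two. ∎

**Theorem 2.5.** *If $1\le r\le\log_2\log_2k-3$ and $p\ge Cr\log^2k$, then*
$$D_r(p,k)\ge\frac{c\,p\,k^{1+1/(2^r-1)}}{r\log k}.$$

*Proof.* Set $M=\frac12k^{1+1/(2^r-1)}$ and $n_0=k$, and define
$$w_i=n_{i-1}/M,\qquad n_i=w_in_{i-1},\qquad \ell_i=\lfloor n_{i-1}/12\rfloor.$$
Then $n_i=M(k/M)^{2^i}$ and $w_1\cdots w_i=n_i/k$. In particular, $n_r=2^{2^r-1}\ge2$, so the displayed hypotheses of Lemma 2.4 hold.

The bound on $r$ gives $w_i\le w_1\le1/128$. Hence $n_{i-1}=n_i/w_i\ge256$ and $\ell_i-2\ge n_{i-1}/24$.

Let $d=\lfloor(p-1)/r\rfloor$ and $L=\log(100k)$. For large $C$, we have $d-2\ge\max\{256L^2,\,p/(2r)\}$. Apply Lemma 2.1, and then Lemma 2.2 with $\beta=4w_i$. This shows that $(d,\ell_i,w_i)$ evades
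$$\frac{\ell_i-2}{4w_i}\Big\lfloor\frac{d-2}{64L}\Big\rfloor\ \ge\ \frac{cMp}{r\log k}.$$
Lemma 2.4 completes the proof. ∎

*Remark.* The hard polytope has at least $2\ell_1\ge k/12$ extreme points. The adversary may keep all points in the open unit ball and translate them by the all-ones vector, which makes the data positive. It may also perturb each point into general position when placing it. For $k\le p+1$, the hard polytope is then a simplex.

### 2.2 A matching algorithm

The algorithm maintains a shrinking set of directions that contains most of the normal cone of every missing extreme point. For a fixed measurable $f:\mathbf R^p\to[-\infty,\infty)$ and finite sets $A,B\subset\mathbf R^p$, let
$$R(A,B)=\Big\{x:\ \max_{b\in B}b^Tx>\max\big\{f(x),\ \max_{a\in A}a^Tx\big\}\Big\},$$
where an empty maximum is $-\infty$. We use the following instance of the $\varepsilon$-net theorem. The proofs of Lemmas 2.6, 2.9 and 2.10 are in the supplementary material.

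**Lemma 2.6.** *Let $\nu$ be a probability measure on $\mathbf R^p$, let $s\ge1$ be an integer, and let $0<\varepsilon\le1/2$. With probability at least $1/2$, a sample of $\lceil Cp(s/\varepsilon)\log(s/\varepsilon)\rceil$ independent points from $\nu$ meets every $R(A,B)$ with $|A|,|B|\le s$ and $\nu(R(A,B))\ge\varepsilon$.*

**Theorem 2.7.** *For all $p,r\ge1$, we have $D_r(p,k)\le Cp\,k^{1+1/(2^r-1)}\log k$.*

*Proof.* Now set $M=2k^{1+1/(2^r-1)}$, $n_0=k$ and $n_i=n_{i-1}^2/M$. Then $n_r\le1/2$, and
$$n_{i-1}/M=(k/M)^{2^{i-1}}\le2^{-i}.$$
After round $i$, the algorithm will know a cone $U_i$, not necessarily convex, such that every extreme point $h$ not yet found satisfies
$$\omega(N_P(h)\cap U_i)\ge\frac{1+2^{-i}}{2k},\qquad\text{while}\qquad\omega(U_i)\le\frac{n_i}k.\tag{2.1}$$
Start with $U_0=\mathbf R^p$. Normal cones have disjoint interiors, so (2.1) implies that fewer than $2n_i$ extreme points are missing. The algorithm can therefore stop once $n_i\le1/2$ or $\omega(U_i)=0$.

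*The queries.* In round $i$, write $n=n_{i-1}>1/2$, and put $s=\lceil2n\rceil$ and $\varepsilon=n/M$. Let $f(x)$ be the maximum of $x^Th$ over the points already found.

Apply Lemma 2.6 to the Gaussian measure conditioned on $U_{i-1}$. It shows that some batch $G_i$ meets every $R(A,B)$ with $|A|,|B|\le s$ and $\omega(R(A,B)\cap U_{i-1})\ge n_i/k$. Since $s/\varepsilon\le4M\le8k^2$, the batch has at most $CpM\log k$ queries. Submit it, and let $A$ be the set of newly found points. Then $|A|\le s$.

*The update.* Call $b\in\mathbf R^p$ *feasible* if $g^Tb$ is at most the observed maximum for every $g\in G_i$. If $B$ consists of feasible points, then $R(A,B)$ misses $G_i$. Consequently,
$$\omega(R(A,B)\cap U_{i-1})<n_i/k\qquad\text{whenever }|B|\le s.\tag{2.2}$$
Start from $B=\emptyset$. Add a feasible point as long as one increases the left side of (2.2) by more than $2^{-i-1}/k$. This stops before $|B|=s$, because $s2^{-i-1}\ge2^{-i}n\ge n_i$. Set $U_i=R(A,B)\cap U_{i-1}$.

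A missing extreme point $h$ is feasible, and the interior of $N_P(h)$ lies in $R(A,\{h\})$. Also $R(A,B\cup\{h\})=R(A,B)\cup R(A,\{h\})$. By the stopping rule, passing from $U_{i-1}$ to $U_i$ removes at most $2^{-i-1}/k$ of the solid angle of $N_P(h)$. Together with (2.2), this proves (2.1). ∎

**Corollary 2.8.** *Fix $a>1$, and let $k\to\infty$ with $p\ge\log^3k$. With batches of $pk\log^ak$ queries, the optimal number of deterministic rounds is $(1+o(1))\log_2\log k$.*

*Proof.* By Theorem 2.7, $\lceil\log_2\log_2k\rceil$ rounds suffice. If $r\le\log_2\log_2k-3$ rounds suffice, Theorem 2.5 gives $k^{1/(2^r-1)}\le C\log^{a+2}k$. Hence $2^r=\Omega(\log k/\log\log k)$. ∎

### 2.3 Dimension and solid angles

Theorem 2.5 needs some assumption on $p$, because in low dimension extra facets eventually stop helping the adversary. For one round, we can locate where this happens. Let $p\ge6$, and write
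$$t=\sqrt{1-k^{-2/(p-1)}},\qquad\Lambda=p+\log k.$$

Let $S_d(s)$ be the solid angle of the circular cone $\{x\in\mathbf R^d:x_1\ge s\|x\|\}$. For $d\ge3$ and $0\le s<1$, a substitution in the integral for the area of a cap gives
$$\frac{S_d(s)}{(1-s^2)^{(d-1)/2}}=\frac{\int_0^1y^{d-2}\big(1-(1-s^2)y^2\big)^{-1/2}\,dy}{\int_0^\pi\sin^{d-2}\phi\,d\phi}.\tag{2.3}$$
This ratio is nonincreasing in $s$ and lies in $[1/(\pi d),\,1/2]$.

The next two lemmas bound the power of the adversary from both sides.

**Lemma 2.9.** *Let $d\ge3$ and $0<s<1$. Put $w=S_d(s)$, $Q=32\log(1/w)$ and $n=\lceil Q^2(1+s)^d\rceil$. Then $(d,\,2n+1,\,w/2)$ evades $(1+s)^{d-1}/(32w)$.*

**Lemma 2.10.** *Put $\tau=c\Lambda^{-1}(1+t)^{-p/2}$, with $c$ small enough. For every convex cone $K\subset\mathbf R^p$ with $\omega(K)\ge1/k$, there is a cone $Z(K)$ with $\omega(Z(K))\ge\tau/k$ such that*
$$\omega(K\cap\{x:u^Tx\ge0\})\ge\tau\,\omega(K)\qquad\text{whenever }g\in Z(K)\text{ and }u^Tg\ge0.$$

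Lemma 2.10 says that many directions have large half-space depth. Brazitikos, Giannopoulos and Pafis [3] bound the expected depth of a log-concave measure from below by $e^{-Cp}$. Here we need the exact base of the exponential for cones.

**Theorem 2.11.** *For all $p\ge6$ and $k\ge2$,*
$$\Lambda^{-C}\,k\min\{k,(1+t)^p\}\ \le\ D_1(p,k)\ \le\ \Lambda^{C}\,k\min\{k,(1+t)^p\}.$$
*Moreover, draw a Gaussian matrix with at least as many columns as the upper bound. With probability at least $1/2$, the proto-algorithm with this matrix succeeds on all of $\mathcal P(p,k)$ simultaneously.*

*Proof of the lower bound.* Let $k'=k/\Lambda^9$. If $k'\le1$, the bound follows from $D_1\ge1$. Otherwise, let $s\in(0,t)$ be the largest number in $(0,1)$ with
$$(1+s)^p\le k'\qquad\text{and}\qquad(1-s^2)^{-(p-1)/2}\le k'.\tag{2.4}$$
Take $d=p-3$. By (2.3), $w=S_d(s)\ge1/(\pi pk')\ge8/k$.

Apply Lemma 2.9, and then Lemma 2.2 with $\beta=4/(kw)$. We find that $(p-1,\,2n+3,\,2/k)$ evades $k(1+s)^{p-4}/128$. Since $2n+3\le4096\Lambda^2k'\le k/12$, Lemma 2.4 gives
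$$D_1(p,k)\ge ck(1+s)^p.$$

If the first inequality in (2.4) is an equality, we are done. Otherwise the second is an equality and $(1+s)^2(1-s^2)<1$, which forces $s>1/2$. Then
$$t-s\le t^2-s^2=(1-s^2)\big(1-\Lambda^{-18/(p-1)}\big)\le\frac{18\log\Lambda}{p-1}.$$
Hence $(1+t)^p\le\Lambda^{22}(1+s)^p$, as required.

*Proof of the upper bound.* It suffices to meet the interior of every normal cone at an extreme point. These interiors have the form $R(A,\{h\})$ with $f=-\infty$ and $|A|\le k$. By Lemma 2.6, $Cpk^2\log k$ Gaussian vectors suffice.

It remains to show that $C\Lambda^5k(1+t)^p$ Gaussian vectors also suffice. We use the volume-reduction argument familiar from cutting-plane methods.

Put $J=\lceil(2/\tau)\log k\rceil+1$. Let $\mathcal K$ consist of $\mathbf R^p$ and all $J$-cones of solid angle at least $1/k$. Partition the unit sphere into at most $(C/\varepsilon)^p$ cells of diameter at most $\varepsilon=\tau/(4kJ)$. Classify the members of $\mathcal K$ by the cells of their unit normals, and choose one representative from each class.

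Half-spaces with normals in the same cell differ by a set of solid angle at most $\varepsilon$. So each $K\in\mathcal K$ and its representative $K'$ satisfy $\omega(K\triangle K')\le\tau/(4k)$. There are at most $\exp(CpJ\Lambda)$ representatives. By a union bound, with probability at least $1/2$, a set $G$ of
$$\lceil CpJ\Lambda\,k/\tau\rceil\le C\Lambda^5k(1+t)^p$$
Gaussian vectors meets $Z(K')$ for every representative $K'$.

Suppose such a set $G$ misses an open convex cone $N$ with $\omega(N)\ge1/k$. Start from $K_0=\mathbf R^p$. Given $K_j\in\mathcal K$ with $K_j\supset N$ and $j<J$, choose $g\in G\cap Z(K_j')$. Since $g\notin N$, there is a vector $u$ with $u^Tg\ge0>u^Tx$ for all $x\in N$. Set $K_{j+1}=K_j\cap\{x:u^Tx<0\}$, which still contains $N$. This removes solid angle at least
$$\tau\,\omega(K_j')-\frac{\tau}{4k}\ \ge\ \tau\,\omega(K_j)-\frac\tau{2k}\ \ge\ \frac\tau2\,\omega(K_j).$$
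Thus $\omega(K_J)\le e^{-\tau J/2}<1/k$, contradicting $K_J\supset N$. ∎

**Corollary 2.12.** *For fixed $b>1$,*
$$\lim_{p\to\infty}D_1(p,\lceil b^p\rceil)^{1/p}=b\,\min\Big\{b,\ 1+\sqrt{1-b^{-2}}\Big\}.$$
*Thus, for $k=\lceil b^p\rceil$, we have $D_1(p,k)=k^{2+o(1)}$ exactly when $b^3\le b^2+b+1$, that is, when $b\le1.839\ldots$*

## 3 Conclusion and discussion

Randomness is responsible for two features of the $O(k\log k)$ guarantee for archetype pursuit. In the range of Theorem 2.5, both are lost without it.

1. *Independence of the dimension.* A deterministic algorithm pays a factor of about $p$.
2. *Nearly linear cost in one round.* A fixed matrix needs about $pk^2$ columns. Returning to a nearly linear dependence on $k$ takes about $\log_2\log k$ rounds.

The lower bounds concern access through linear optimization. They do not apply to algorithms that compute other summaries during a pass. The upper bounds count queries, and we do not give an efficient deterministic construction of the directions. We leave open the logarithmic gap between Theorems 2.5 and 2.7, and the analogue of Theorem 2.11 for several rounds.

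## Supplementary material

**Proof of Lemma 2.6.** We use the following bound from [1]. Suppose a suitably measurable class cuts out at most $\Pi(N)$ subsets of any $N$ points. If $m\ge8/\varepsilon$, the probability that $m$ samples miss some member of measure greater than $\varepsilon$ is at most $2\Pi(2m)2^{-\varepsilon m/2}$.

List nonempty $A$ and $B$ as $s$ points each, with repetition. The trace of $R(A,B)$ on $N\ge p$ points is determined by which of at most $2s^2N$ affine functions of the $2ps$ coordinates of $(A,B)$ are positive. By Sauer's lemma, there are at most $(esN/p)^{2ps}$ such patterns. Allowing empty sets gives $\Pi(N)\le3(esN/p)^{2ps}$.

Apply the bound with $\varepsilon/2$ in place of $\varepsilon$. For the stated sample size and large $C$, it is at most $1/2$. ∎

**Proof of Lemma 2.9.** Let $G$ be the set to be avoided. We may assume that it consists of unit vectors. Choose $e$ uniformly on the unit sphere, and consider the cap $\{x:\|x\|=1,\ e^Tx\ge s\}$, which has measure $w$. We use two kinds of inequalities.

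*Individual inequalities.* Each $g\in G$ violates
$$e^Tx-(e^Tg)(g^Tx)>0.\tag{S.1}$$
We bound the expected fraction of the cap that violates (S.1). By rotation invariance, we may fix unit vectors $e,x$ with $e^Tx=s'\ge s$ and take $g$ uniform. With $u=(e+x)/\|e+x\|$,
$$(e^Tg)(x^Tg)\le\tfrac14\big(g^T(e+x)\big)^2=\tfrac{1+s'}2(g^Tu)^2.$$
A violation therefore requires $(g^Tu)^2\ge s_*^2$, where $s_*=\sqrt{2s/(1+s)}\ge s$. Since $(1-s_*^2)/(1-s^2)=(1+s)^{-2}$, the monotonicity of (2.3) bounds its probability by
$$2S_d(s_*)\le2w(1+s)^{-(d-1)}.$$
Together, all the inequalities (S.1) remove expected measure at most $w/16$ from the cap.

*Shared inequalities.* Let $\bar\Phi$ be the standard normal tail function. Put $T=\sqrt{1-s^2}/s$, and define $b>0$ by $n\bar\Phi(b)=1/16$. Draw independent standard Gaussian vectors $z_1,\dots,z_n$ in $e^\perp$, and impose
$$e^Tx>0,\qquad z_j^Tx<bT\,e^Tx\quad(j=1,\dots,n).\tag{S.2}$$
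For $e^Tx>0$, call the tangent of the angle between $x$ and $e$ the *slope* of $x$. A point of slope $y$ violates each of the last $n$ inequalities independently with probability $\bar\Phi(bT/y)$. Points of the cap have slope at most $T$, so (S.2) also removes expected measure at most $w/16$.

*Few members of $G$ satisfy (S.2).* Let $\lambda=1-\log Q/\log n\in[1/2,1)$. By log-concavity,
$$\bar\Phi(\lambda b)\ge\bar\Phi(0)^{1-\lambda}\bar\Phi(b)^\lambda\ge n^{-\lambda}/32.$$
So a vector of slope at least $T/\lambda$ satisfies (S.2) with probability at most $\exp(-n^{1-\lambda}/32)=w$.

Let $W(y)$ be the measure of the cap of points with slope at most $y=\tan\theta$. For $y\ge T$,
$$\frac{d\log W}{d\log y}=\frac{\cos\theta\,\sin^{d-1}\theta}{\int_0^\theta\sin^{d-2}\phi\,d\phi}\le(d-1)\cos\theta\le sd.$$
Also $\log(1/\lambda)\le2(1-\lambda)\log2$ and $\log n\ge sd\log2$. Therefore
$$W(T/\lambda)\le w\lambda^{-sd}\le Q^2w.$$
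The expected number of members of $G$ satisfying (S.2) is thus at most $2Q^2w|G|\le n/16$.

By Markov's inequality, there is an outcome in which at most $n$ members of $G$ satisfy (S.2) and the total loss from the cap is less than $w/2$. Impose (S.2), together with (S.1) for those members only. The resulting $(2n+1)$-cone avoids $G$ and has solid angle greater than $w/2$. ∎

**Proof of Lemma 2.10.** Write $\mathrm{KL}$ for relative entropy, $\mathsf h$ for differential entropy, and $\gamma$ for the standard Gaussian measure. Let
$$\Psi(a)=a+\log(a+2)+2,$$
which is increasing and concave.

*Step 1: from entropy to measure.* Let $\mu$ be a log-concave probability measure, and let $F:\mathbf R^p\to(-\infty,\infty]$ be convex and lower semicontinuous. Let $\nu$ be a probability measure for which $F$ is integrable. We claim that
$$\mathrm{KL}(\nu\|\mu)\le a\ \text{ and }\ \int F\,d\nu\le z\quad\Longrightarrow\quad\mu\{F\le z\}\ge e^{-\Psi(a)}.\tag{S.3}$$
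The function $\Gamma(y)=-\log\mu\{F\le y\}$ is nonincreasing, and it is convex by log-concavity. Under $\mu$, the variable $\Gamma(F)$ is stochastically dominated by a standard exponential variable. For $0<\lambda<1$, Jensen's inequality and the variational formula for relative entropy give
$$\lambda\Gamma(z)\le\lambda\int\Gamma(F)\,d\nu\le a+\log\int e^{\lambda\Gamma(F)}d\mu\le a+\log\frac1{1-\lambda}.$$
Taking $\lambda=(a+1)/(a+2)$ proves (S.3).

*Step 2: a distribution on $K$ with small mean.* From now on, let $\mu$ be $\gamma$ conditioned on $K$. It is log-concave. Let $\bar\mu$ be its image on the unit sphere.

The means of the probability measures $\bar\nu\le2\bar\mu$ form a compact convex set. By (2.3), $S_p(t)\le1/(2k)$. Thus $\bar\mu\{\theta:u^T\theta\ge t\}\le1/2$ for every unit vector $u$. Conditioning on the complement gives an admissible mean whose inner product with $u$ is at most $t$. Taking $u$ in the direction of the admissible mean of least norm shows that this norm is at most $t$.

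Choose $\bar\nu$ with that mean. Let $Y$ have direction distributed as $\bar\nu$ and an independent $\chi_p$ length. Its law $\nu$ satisfies $\nu\le2\mu\le2k\gamma$, and
$$\mathbf E\|Y\|^2=p,\qquad\|\mathbf EY\|^2\le pt^2,\qquad\mathsf h(Y)=\mathsf h(\gamma)-\mathrm{KL}(\nu\|\gamma)\ge\mathsf h(\gamma)-\log(2k).$$

*Step 3: a well-spread conditional mean.* By Brenier's theorem [4], we can write $Y=\nabla\varphi(\xi)$ with $\xi\sim\gamma$ and $\varphi$ convex. Let $\nabla^2\varphi$ be the density of the absolutely continuous part of the distributional Hessian. McCann's change of variables theorem [14] says that, almost everywhere, $\det\nabla^2\varphi(x)$ is the density of $\gamma$ at $x$ divided by that of $\nu$ at $\nabla\varphi(x)$. Hence $\nabla^2\varphi\succ0$ almost everywhere, and
$$\mathbf E\log\det\nabla^2\varphi(\xi)=\mathsf h(Y)-\mathsf h(\gamma).$$

Put $\rho=\sqrt{t/(1+t)}$, and write $\xi=\rho U+\sqrt{1-\rho^2}\,U'$ with independent $U,U'\sim\gamma$. The map $B(y)=\mathbf E[Y\mid U=y]$ is a Gaussian smoothing of $\nabla\varphi\in L^2(\gamma)$, so it is smooth. The singular part of the Hessian is positive semidefinite, so the Jacobian of $B$ satisfies
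$$B'(y)\succeq\rho\,\mathbf E[\nabla^2\varphi(\xi)\mid U=y]\succ0.$$
In particular, $B$ is injective. Changing variables and using the concavity of $\log\det$ gives
$$\mathsf h(B(U))=\mathsf h(\gamma)+\mathbf E\log\det B'(U)\ge\mathsf h(Y)+p\log\rho.$$

Conditioning on $U$ multiplies the Hermite coefficients of degree $j$ by $\rho^j$. Therefore
$$\mathbf E\|B(U)\|^2\le\rho^2p+(1-\rho^2)\|\mathbf EY\|^2\le pt.$$
Combining the last two displays with Step 2, we obtain
$$\mathrm{KL}\big(\operatorname{law}B(U)\,\big\|\,\mathcal N(0,tI)\big)\le a_2:=\log(2k)+\tfrac p2\log(1+t).\tag{S.4}$$

*Step 4: the conditional mean is deep.* Let $\nu_y$ be the law of $Y$ given $U=y$. By data processing, the mutual information of $U$ and $Y$ is at most $-\frac p2\log(1-\rho^2)$. Thus
$$\mathbf E\,\mathrm{KL}(\nu_U\|\mu)=I(U;Y)+\mathrm{KL}(\nu\|\mu)\le a_1:=\log2+\tfrac p2\log(1+t).$$
Define
$$F(x)=\sup_{u\ne0}\ \big(-\log\mu\{y:u^Ty\ge u^Tx\}\big).$$
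This function is non-negative, convex and lower semicontinuous. Applying (S.3) to linear functions gives $F(B(y))\le\Psi(\mathrm{KL}(\nu_y\|\mu))$. By concavity of $\Psi$, we get $\mathbf EF(B(U))\le\Psi(a_1)$.

Now apply (S.3) to $F$ with reference measure $\mathcal N(0,tI)$, using (S.4). The set $\{F\le\Psi(a_1)\}$ has $\mathcal N(0,tI)$-measure at least $e^{-\Psi(a_2)}\ge\tau/k$. Let $Z(K)$ be the union of its positive multiples. The Gaussian measure of a cone does not depend on the scale, so $\omega(Z(K))\ge\tau/k$.

Finally, suppose $F(g)\le\Psi(a_1)$ and $u^Tg\ge0$. Then
$$\mu\{y:u^Ty\ge0\}\ge\mu\{y:u^Ty\ge u^Tg\}\ge e^{-\Psi(a_1)}\ge\tau.$$
The condition $u^Tg\ge0$ is unchanged when $g$ is multiplied by a positive number, so the conclusion holds for all $g\in Z(K)$. ∎
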